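# Sketched Canonical Polyadic Decomposition Without Bounded Iterates

Claude

*Autonomous unpublished manuscript*

## 1. Overview

Aggour et al. (2020, Theorem 2 of the supplement) show that proximally regularized sketched CPD-ALS reaches an $O(T^{-1/2})$-approximate critical point of a third-order problem in $T$ iterations. Their theorem assumes bounded iterates, in the form of a Lipschitz condition along the path. It also needs sketches that grow without bound near a critical point with nonzero residual, and its success probability is $(1-\delta)^T$. Boundedness is a real restriction: for a positive-volume set of tensors no best low-rank approximation exists, and every minimizing sequence diverges (de Silva & Lim, 2008). This paper removes all three limitations, for tensors of every order $d\ge3$.

Section 2 specifies the algorithm, which is theirs with an explicit rule for the regularization parameter. Section 3 proves a decrease estimate that holds for sketches of any size.

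Section 4 proves the main result, Theorem 2. For every tensor, rank and starting point, the smallest gradient is $O(\tau^{-1/(2d)})$, and it is $O(\tau^{-1/2})$ on runs that stay bounded. Here $\tau$ is an effective number of iterations. It equals $T$ for sketches of size about $T$, and is $\sqrt T/\log T$ when each solve reads a single fiber.

Section 5 shows that, for almost every data tensor, the fitted tensors converge in weighted mean and along the best iterates, even when the factors diverge. Section 6 shows that the exponent $1/(2d)$ is sharp for this algorithm, on open sets of tensors.

Finally, Section 7 gives a variant with memory that attains $O(T^{-3/(2d)})$ in $T$ rounds of data access. For $d=3$ this is the original rate $T^{-1/2}$, with no assumption on the iterates.

Among related analyses, Larsen & Kolda (2022) and Bharadwaj et al. (2023) guarantee the accuracy of individual sketched solves. Fu et al. (2020) prove stationarity for fiber sampling assuming bounded iterates, and Cao et al. (2020) obtain boundedness by adding a ridge penalty to the objective. The closest unconditional result I know is that of Zhang (2024) for Bregman gradient methods with polynomial kernels. Applied to CPD it gives the exponent $1/(2d)$, and our regularization rule uses the same norm-dependent scaling. That work does not treat sketched least squares solves or the fitted tensors, and its hard instance is not a CPD problem. Section 7 reduces its $\epsilon^{-2d}$ gradient evaluations to $\epsilon^{-2d/3}$ for CPD.

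## 2. Structural Conditions for Sketched CPD-ALS

All norms are Frobenius norms. Let $\mathcal X\in\mathbb R^{I_1\times\dots\times I_d}$, and let $x=(\mathbf A_1,\dots,\mathbf A_d)$ be factor matrices with $R$ columns, so $\|x\|^2=\sum_n\|\mathbf A_n\|^2$. Write
$$\Phi(x)=[\![\mathbf A_1,\dots,\mathbf A_d]\!],\qquad F(x)=\|\mathcal X-\Phi(x)\|^2,\qquad F_0=F(x_0).$$
Let $\mathbf M_n(x)$ be the transposed Khatri–Rao product of the factors other than $\mathbf A_n$, and let $\mathbf R_n=\mathbf X_{(n)}-\mathbf A_n\mathbf M_n$. Then
$$\nabla_nF=-2\mathbf R_n\mathbf M_n^T,\qquad \|\mathbf M_n\|\le\prod_{m\ne n}\|\mathbf A_m\|.$$
*Balancing* rescales the $d$ columns of each rank-one term to have equal norms, while keeping that term fixed. By the AM–GM inequality it does not increase $\|x\|$.

Fix $\rho_0>0$ with $\rho_0\ge\max\{\|x_0\|,F_0^{1/(2d)}\}$, and set $\rho(x)=\max\{\rho_0,\|x\|\}$. Iteration $t$ starts at $x_t$ and updates the modes $n=1,\dots,d$ in turn:
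$$\mathbf A_n\leftarrow\operatorname{argmin}_{\mathbf A}\ \|(\mathbf X_{(n)}-\mathbf A\mathbf M_n)\mathbf S\|^2+\lambda\|\mathbf A-\mathbf A_n\|^2,\qquad \lambda=\theta_t\,\rho(y)^{2d-2}.\tag{1}$$
Here $y$ denotes the current factors and $\mathbf S$ is a fresh sketching matrix. The result, optionally balanced, is $x_{t+1}$. If $\theta_t$ is constant and the factors stay in the ball of radius $\rho_0$, this is the usual algorithm with constant $\lambda$.

Say that $\mathbf S$ has *effective size* $\ell\in(0,\infty]$ for $\mathbf M$ if, for every fixed $\mathbf Y$,
$$\mathbb E\,\mathbf Y\mathbf S\mathbf S^T\mathbf M^T=\mathbf Y\mathbf M^T,\qquad \mathbb E\|\mathbf Y(\mathbf S\mathbf S^T-\mathbf I)\mathbf M^T\|^2\le\frac{\|\mathbf Y\|^2\|\mathbf M\|^2}{\ell}.\tag{2}$$

**Assumption 1** (Second moments). *The numbers $\theta_t,\ell_t$ are chosen at the start of iteration $t$, possibly using the past. Conditionally on everything preceding it, each sketch in that iteration has effective size $\ell_t$ for its system matrix.*

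**Assumption 2** (Schedule). *There are constants $\theta_{\min}>0$ and $\sigma<\infty$ such that, almost surely,*
$$\theta_t\ge\theta_{\min},\qquad \sum_t\theta_t^{-2}\max\{\ell_t^{-1},\ell_t^{-3/2}\}\le\sigma,\qquad \tau_T:=\sum_{t<T}\theta_t^{-1}\to\infty .$$

Both assumptions concern only the user's choices. For the first, sample $m$ columns independently with probabilities $p_j\ge\beta\|\mathbf M_{:j}\|^2/\|\mathbf M\|^2$ and rescale them by $(mp_j)^{-1/2}$. The variance in (2) is at most $m^{-1}\sum_j\|\mathbf Y_{:j}\|^2\|\mathbf M_{:j}\|^2/p_j$, so $\ell=\beta m$ (Drineas et al., 2006). This gives the first three rows of Table 1. The fourth is standard (Woodruff, 2014).

| Sketching method | Effective size $\ell$ |
|---|---|
| Squared-norm sampling | $m$ |
| Leverage sampling | $m/R$ |
| Uniform sampling, any coherence | the sketching rate |
| Gaussian projection or CountSketch | $m/2$ |
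| No sketching | $\infty$ |

Table 1: Effective sizes of sketches with $m$ columns.

For Assumption 2, the choice $\theta_t=1$, $\ell_t=(t+1)\log^2(t+2)$ gives $\tau_T=T$. For a known horizon $T$, one can take $\ell_t=T$ instead. The choice $\theta_t=\sqrt{t+1}\log(t+2)$ works for any sizes bounded away from zero, and gives $\tau_T\asymp\sqrt T/\log T$. With this regularization, the results therefore cover the adaptive CPD-MWU algorithm of Aggour et al. with any finite menu of positive sketching rates, however aggressive.

## 3. Expected Decrease for Sketches of Any Size

Consider one solve of the form (1), and drop the mode index. Let $\boldsymbol\Delta$ be the change in the factor, and let $F,F^+$ be the objective before and after the solve.

**Theorem 1.** *Suppose that $\mathbf S$ has effective size $\ell$ and that $\lambda=\theta L>0$ with $L\ge\|\mathbf M\|^2$. Put*
$$\omega=\theta^{-2}\max\{\ell^{-1},\ell^{-3/2}\},\qquad D=\operatorname{Tr}\big[\mathbf R\mathbf M^T(\mathbf M\mathbf M^T+\lambda\mathbf I)^{-1}\mathbf M\mathbf R^T\big].$$
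*Then*
$$\mathbb EF^+\le(1+2\omega)F-D,\qquad D\ge\frac{\|\nabla_{\mathbf A}F\|^2}{4(1+\theta)L},\tag{3}$$
$$\lambda\|\mathbb E\boldsymbol\Delta\|^2\le2(D+\omega F),\qquad L\,\mathbb E\|\boldsymbol\Delta-\mathbb E\boldsymbol\Delta\|^2\le\omega F.\tag{4}$$

No subspace embedding is needed, so the sketch may have fewer than $R$ columns. The proof compares the sketched step with the exact proximal step, as is common for stochastic proximal methods (Davis & Drusvyatskiy, 2019), and bounds the bias separately from the variance.

*Proof.* Let $\mathbf W=\mathbf M\mathbf M^T$ and $\mathbf H=\mathbf M\mathbf S\mathbf S^T\mathbf M^T$. The lower bound on $D$ follows from $\mathbf W\preceq L\mathbf I$.

The exact step $\boldsymbol\Delta_*=\mathbf R\mathbf M^T(\mathbf W+\lambda\mathbf I)^{-1}$ and its residual $\mathbf R_*=\mathbf R-\boldsymbol\Delta_*\mathbf M$ satisfy
$$\mathbf R_*\mathbf M^T=\lambda\boldsymbol\Delta_*,\qquad D=\|\boldsymbol\Delta_*\mathbf M\|^2+\lambda\|\boldsymbol\Delta_*\|^2,\qquad \|\mathbf R_*\|^2=F-D-\lambda\|\boldsymbol\Delta_*\|^2 .$$
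Put $\boldsymbol\Xi=\boldsymbol\Delta-\boldsymbol\Delta_*$. The sketched normal equations give
$$\boldsymbol\Xi(\mathbf H+\lambda\mathbf I)=\mathbf R_*(\mathbf S\mathbf S^T-\mathbf I)\mathbf M^T .$$
By (2), $L\,\mathbb E\|\boldsymbol\Xi\|^2\le F/(\theta^2\ell)\le\omega F$.

The right side of the last display has mean zero, so $(\mathbb E\boldsymbol\Xi)(\mathbf W+\lambda\mathbf I)=-\mathbb E[\boldsymbol\Xi(\mathbf H-\mathbf W)]$. Cauchy–Schwarz and (2) with $\mathbf Y=\mathbf M$ yield
$$\lambda\|\mathbb E\boldsymbol\Xi\|\le L\ell^{-1/2}(\mathbb E\|\boldsymbol\Xi\|^2)^{1/2}.$$
Multiplying by $\|\mathbb E\boldsymbol\Xi\|\le(\mathbb E\|\boldsymbol\Xi\|^2)^{1/2}$ gives $\lambda\|\mathbb E\boldsymbol\Xi\|^2\le F/(\theta^2\ell^{3/2})\le\omega F$. These two bounds on $\boldsymbol\Xi$ imply (4).

Finally, $F^+=\|\mathbf R_*\|^2-2\lambda\langle\boldsymbol\Delta_*,\boldsymbol\Xi\rangle+\|\boldsymbol\Xi\mathbf M\|^2$, so
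$$\mathbb EF^+\le\|\mathbf R_*\|^2+\lambda\|\boldsymbol\Delta_*\|^2+\lambda\|\mathbb E\boldsymbol\Xi\|^2+L\,\mathbb E\|\boldsymbol\Xi\|^2\le F-D+2\omega F.\qquad\square$$

## 4. Convergence to an approximate critical point

Let $\bar\rho_T=\max_{t\le T}\rho(x_t)$.

**Theorem 2.** *Let $\mathcal X$, $R$ and $x_0$ be arbitrary, and let Assumptions 1 and 2 hold. For $\delta\in(0,1)$ there is a constant $C$, depending only on $d,\theta_{\min},\sigma,\delta$ and polynomial in $1/\delta$, with the following property. With probability at least $1-\delta$, simultaneously for all $T$ with $\tau_T\ge1$,*
$$\sum_{t=0}^\infty\frac{\|\nabla F(x_t)\|^2}{\theta_t\,\rho(x_t)^{2d-2}}\le CF_0,\qquad \bar\rho_T\le C\rho_0\,\tau_T^{1/(2d)},\tag{5}$$
$$\min_{t<T}\|\nabla F(x_t)\|\le C\sqrt{F_0}\,\min\Big\{\bar\rho_T^{\,d-1}\tau_T^{-1/2},\ \rho_0^{d-1}\tau_T^{-1/(2d)}\Big\}.\tag{6}$$
*Moreover, almost surely $F(x_t)$ converges, the series in (5) is finite, and $\bar\rho_T=o(\tau_T^{1/(2d)})$.*

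With $\theta_t=1$ and $\ell_t=T$, the first term in (6) recovers the rate of Aggour et al. on bounded runs. Their sketch sizes, at per-solve failure probability $1/T$, are at least of order $T/\nu$, where $\nu$ is the fraction of the residual in the row space of $\mathbf M$. The factor $1/\nu$ is absent here.

The proof shows that the decrease which controls the gradients also controls the growth of $\|x\|^d$, up to an $L^2$-bounded martingale.

*Proof.* Replacing $x$ by $x/\rho_0$ and $\mathcal X$ by $\mathcal X/\rho_0^d$, we may assume $\rho_0=1$ and $F_0\le1$. Number the individual solves by $k=0,1,\dots$. Let $y_k$ be the factors before solve $k$, so $x_t=y_{dt}$, and let $\mathbb E_k$ denote conditional expectation just before its sketch is drawn. Subscripts $k$ and $j$ refer to solves. Put
$$\rho_k=\rho(y_k),\qquad f_k=F(y_k),\qquad Z_k=D_k+\omega_kf_k,\qquad s_k=\rho_k^{d-1}\|\boldsymbol\Delta_k\|.$$
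Theorem 1 applies with $L=\rho_k^{2d-2}$.

*Step 1: summability.* By (3), $\mathbb E_kf_{k+1}\le(1+3\omega_k)f_k-Z_k$. Let $\Pi_k=\prod_{j<k}(1+3\omega_j)\le e^{3d\sigma}$. As in Robbins & Siegmund (1971),
$$f_k/\Pi_k+\sum_{j<k}Z_j/\Pi_{j+1}$$
is a nonnegative supermartingale. Hence $f_k$ converges almost surely, and
$$\mathbb E\sum_kZ_k\le e^{3d\sigma}F_0,\qquad \mathbb P\big(\sup_kf_k>a\big)\le e^{3d\sigma}F_0/a.$$

By (4), $\mathbb E_ks_k^2\le(1+2/\theta_{\min})Z_k$. Also by (4), the $j$th increment of the martingale
$$m_k=\sum_{j<k}\|y_j\|^{d-2}\langle y_j,\boldsymbol\Delta_j-\mathbb E_j\boldsymbol\Delta_j\rangle$$
has conditional variance at most $Z_j$. Doob's inequality gives $\mathbb E\sup_km_k^2\le4e^{3d\sigma}F_0$. Therefore
$$Q=\sup_kf_k+\sum_kZ_k+\sum_ks_k^2+\sup_km_k^2$$
is almost surely finite, and $Q\le C_1F_0/\delta$ with probability at least $1-\delta$, where $C_1=C_1(d,\theta_{\min},\sigma)$.

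The rest of the proof is pathwise. We write $K$ for quantities bounded by a polynomial in $Q$ whose degree and coefficients depend only on $d$ and $\theta_{\min}$. Since $\rho_k\ge1$, we have $\|\boldsymbol\Delta_k\|\le s_k\le\sqrt Q$. In particular, $\rho_k\le K\rho(x_t)$ for each solve $k$ of iteration $t$.

*Step 2: growth of the factors.* Balancing does not increase the norm, so Taylor's theorem for $\|\cdot\|^d$ gives
$$\|y_{k+1}\|^d\le\|y_k\|^d+d\|y_k\|^{d-2}\langle y_k,\boldsymbol\Delta_k\rangle+d^2(\|y_k\|+\|\boldsymbol\Delta_k\|)^{d-2}\|\boldsymbol\Delta_k\|^2 .$$
The last term is at most $Ks_k^2$. By (4), $\rho_k^{d-1}\|\mathbb E_k\boldsymbol\Delta_k\|\le\sqrt{2Z_k/\theta_k}$. Summing over $k$,
$$\bar\rho_T^{\,d}\le1+d\sqrt Q+KQ+d\sum_{k<dT}\sqrt{2Z_k/\theta_k}.$$
By Cauchy–Schwarz the last sum is at most $\sqrt{2dQ\tau_T}$, which gives the second bound in (5). Applying Cauchy–Schwarz only to the terms $k\ge k_0$ gives
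$$\limsup_T\ \bar\rho_T^{\,d}/\sqrt{\tau_T}\le d\Big(2d\sum_{k\ge k_0}Z_k\Big)^{1/2}.$$
Letting $k_0\to\infty$ proves the little-$o$ claim.

*Step 3: the gradient at $x_t$.* Suppose that solve $k$ precedes the solve for mode $n$ in the same iteration. It changes $\mathbf R_n$ by at most $s_k$ in norm, and $\mathbf M_n$ by at most $\rho_k^{d-2}\|\boldsymbol\Delta_k\|\le s_k$. Thus
$$\|\nabla_nF(y_{k+1})-\nabla_nF(y_k)\|\le2s_k\rho_k^{d-1}+2\sqrt Q\,s_k\le K\rho(x_t)^{d-1}s_k .$$
At the solve $k=dt+n-1$ for mode $n$, (3) gives $\|\nabla_nF(y_k)\|^2\le4(1+\theta_t)\rho_k^{2d-2}Z_k$. Combining these estimates and summing over $n$,
$$\frac{\|\nabla F(x_t)\|^2}{\theta_t\,\rho(x_t)^{2d-2}}\le K\sum_{k=dt}^{dt+d-1}(Z_k+s_k^2).$$
So the series in (5) is at most $KQ$. Its first $T$ terms sum to at least $\tau_T\bar\rho_T^{\,2-2d}\min_{t<T}\|\nabla F(x_t)\|^2$. This gives the first bound in (6), and the bound on $\bar\rho_T$ then gives the second. $\square$

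## 5. Convergence of the fitted tensors

When the factors diverge, a small gradient says little by itself. Theorem 2 gives more: almost surely,
$$\frac1{\tau_T}\sum_{t<T}\frac{\big(\rho(x_t)\|\nabla F(x_t)\|\big)^2}{\theta_t}=O\Big(\frac{\bar\rho_T^{\,2d}}{\tau_T}\Big)\longrightarrow0.\tag{7}$$
This motivates the following definition. Let $\Gamma(\mathcal X)$ be the set of tensors $\mathcal T$ such that, for every $\epsilon>0$, some $x$ satisfies
$$\|\Phi(x)-\mathcal T\|\le\epsilon,\qquad(1+\|x\|)\|\nabla F(x)\|\le\epsilon.\tag{8}$$
Let $\mathcal V$ be the closure of the set of tensors of rank at most $R$. Let $\hat x_T$ be an iterate of smallest gradient norm among those with $t<T$ and $\tau_{t+1}\ge\tau_T/2$.

**Theorem 3.** *There are a finite partition of $\mathcal V$ into $C^1$ manifolds and a proper algebraic set $\Sigma$ of tensors, depending only on the format and $R$, such that under Assumptions 1 and 2 the following hold almost surely.*

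1. *For every $\mathcal X$, the limit $F_\infty=\lim_tF(x_t)$ lies in a finite set determined by $\mathcal X$ and $R$. Each cluster point of $\Phi(\hat x_T)$ is a critical point of $\|\mathcal X-\cdot\|^2$ on the manifold containing it.*
2. *If $\mathcal X\notin\Sigma$, then $\Gamma(\mathcal X)$ is finite, and for some $\mathcal T_\infty\in\Gamma(\mathcal X)$,*
$$\Phi(\hat x_T)\to\mathcal T_\infty,\qquad\frac1{\tau_T}\sum_{t<T}\theta_t^{-1}\|\Phi(x_t)-\mathcal T_\infty\|^2\to0 .$$

We do not claim that the entire sequence $\Phi(x_t)$ converges. The finiteness of the set of values is an instance of the generalized Sard theorem of Kurdyka et al. (2000). To identify the tensor as well as its value, we let the data vary.

We use the following standard facts of semialgebraic geometry (Bochnak et al., 1998; van den Dries, 1998):

- Sets defined by first-order formulas, such as the graph of $\Gamma$, are semialgebraic. They admit semialgebraic selections and finite decompositions into $C^1$ cells.
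- A semialgebraic map is $C^1$ off a set of lower dimension, and $\dim(\overline B\setminus B)<\dim B$ for nonempty semialgebraic $B$.
- Semialgebraic functions of one variable have Puiseux expansions. In a semialgebraic family, their number of intervals of monotonicity is uniformly bounded.

**Lemma 1.** *If $(\mathcal X(s),\mathcal T(s))$ is a $C^1$ semialgebraic curve with $\mathcal T(s)\in\Gamma(\mathcal X(s))$, then $\langle\mathcal X-\mathcal T,\mathcal T'\rangle=0$.*

*Proof.* Otherwise the inner product has a constant nonzero sign on an interval $I$. Choose a semialgebraic $x(s,\epsilon)$ on $I\times(0,1)$ satisfying (8) for the pair $(\mathcal X(s),\mathcal T(s))$.

For integers $q\ge1$, the semialgebraic sets
$$\{s\in I:\ \|x(s,\epsilon)\|\le\epsilon^{-q}\text{ for all }\epsilon<1/q\}$$
cover $I$. One of them is therefore infinite, and so contains an interval. The set where $x$ is not $C^1$ has dimension at most one, so its closure meets the line $\epsilon=0$ in finitely many points. Hence there is a rectangle $[a,b]\times(0,\epsilon_0)$ on which $x$ is $C^1$ and $\|x\|\le\epsilon^{-q}$.

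Each coordinate $x_i(\cdot,\epsilon)$ has a bounded number of intervals of monotonicity. Therefore
$$\int_a^b\frac{\|\partial_sx\|}{1+\|x\|}\,ds\le\sum_i\int_a^b\frac{|\partial_sx_i|}{1+|x_i|}\,ds=O(\log(1/\epsilon)).$$
By the chain rule and (8),
$$\Big[\|\mathcal X-\Phi(x)\|^2\Big]_a^b=2\int_a^b\langle\mathcal X-\Phi(x),\mathcal X'\rangle\,ds+O(\epsilon\log(1/\epsilon)).$$
Letting $\epsilon\to0$ gives $\big[\|\mathcal X-\mathcal T\|^2\big]_a^b=2\int_a^b\langle\mathcal X-\mathcal T,\mathcal X'\rangle\,ds$. Comparing with the derivative of $\|\mathcal X-\mathcal T\|^2$ shows that $\int_a^b\langle\mathcal X-\mathcal T,\mathcal T'\rangle\,ds=0$, a contradiction. $\square$

*Proof of Theorem 3.* We first construct the partition. Decompose $\mathcal V$ into $C^1$ cells. In a cell $\mathcal M$, let $B$ be the set of points $\mathcal T$ for which some $\mathcal X$ has $\mathcal T\in\Gamma(\mathcal X)$ and $\mathcal X-\mathcal T$ not normal to $\mathcal M$. If $B$ had relative interior, we could select such an $\mathcal X$ as a $C^1$ semialgebraic function of $\mathcal T$ on a relatively open set, contradicting Lemma 1. So $\mathcal M\cap\overline B$ has smaller dimension than $\mathcal M$. Keep $\mathcal M\setminus\overline B$ and repeat the construction on $\mathcal M\cap\overline B$. The process terminates, and every $\mathcal T\in\Gamma(\mathcal X)$ is then critical on its piece.

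Next, Lemma 1 with constant $\mathcal X$ shows that $\|\mathcal X-\cdot\|^2$ is constant on each cell of $\Gamma(\mathcal X)$. It thus takes finitely many values on $\Gamma(\mathcal X)$.

Now consider the semialgebraic set of $\mathcal X$ for which two distinct elements of $\Gamma(\mathcal X)$ have the same value. If it had interior, we could select such elements $\mathcal T_1(\mathcal X)\ne\mathcal T_2(\mathcal X)$ as $C^1$ semialgebraic functions on an open set, with common value $v(\mathcal X)$. Lemma 1 along lines would give $\nabla v=2(\mathcal X-\mathcal T_i)$ for both $i$, which is impossible. So this set lies in a proper algebraic set $\Sigma$. For $\mathcal X\notin\Sigma$, an element of $\Gamma(\mathcal X)$ is determined by its value, so $\Gamma(\mathcal X)$ is finite.

It remains to consider the iterates. The tensors $\Phi(x_t)$ are bounded because $F(x_t)$ converges. The indices eligible for $\hat x_T$ tend to infinity and carry weight $\sum\theta_t^{-1}\ge\tau_T/2$. By Theorem 2,
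$$\rho(\hat x_T)\|\nabla F(\hat x_T)\|=O(\bar\rho_T^{\,d}/\sqrt{\tau_T})\to0.$$
So all cluster points of $\Phi(\hat x_T)$ lie in $\Gamma(\mathcal X)$ and have value $F_\infty$. This proves part 1 and the first limit in part 2.

For $\mathcal X\notin\Sigma$, the same compactness argument shows that for each $a>0$ there is $b>0$ such that, for large $t$, $\|\Phi(x_t)-\mathcal T_\infty\|\ge a$ implies $\rho(x_t)\|\nabla F(x_t)\|\ge b$. By (7) these indices have vanishing relative weight, which proves the second limit. $\square$

## 6. Sharpness of the rate

The hard instances lie near the tensor with slices $(\mathbf I,\mathbf J)$, where $\mathbf J$ is the nilpotent $R\times R$ Jordan block. The connection between repeated eigenvalues of such pencils and diverging components is due to Stegeman (2006). We need a quantitative form of it. Let $F_*=\inf F$.

**Theorem 4.** *Let $R\ge2$. In the order-$d$ format $R\times R\times2\times1\times\dots\times1$, there is a set of tensors with nonempty interior, containing $(\mathbf I,\mathbf J)$, with the following property. For each $\mathcal X$ in the set there is $\eta>0$ such that, if Assumptions 1 and 2 hold and $e^{2d\sigma}F_0-F_*\le\delta\eta$, then with probability at least $1-\delta$,*
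$$\min_{t<T}\|\nabla F(x_t)\|\ge\tau_T^{-\frac1{2d}-\frac2{R-1}}\qquad\text{for all large }T.$$

Thus no rank-independent exponent larger than $1/(2d)$ is possible for (1), with or without sketching. The tensor $(\mathbf I,\mathbf J)$ has $F_*=0$, so there the conclusion applies to every admissible schedule, from a sufficiently accurate start.

The proof uses a known gradient inequality at infinity (see D'Acunto & Grandjean, 2005), whose short proof we include.

**Lemma 2.** *For each $\mathcal X$ there are $c,\eta>0$ such that $\rho(x)\|\nabla F(x)\|\ge c\,(F(x)-F_*)$ whenever $F(x)-F_*<\eta$.*

*Proof.* For $s>0$ let $\mu(s)$ be the infimum of $\rho\|\nabla F\|$ on the level set $F=F_*+s$. Select a semialgebraic $x(s)$ in that level set with $\rho\|\nabla F\|\le\mu(s)+s^2$. Its Puiseux expansion gives $\|x'(s)\|\le C\rho(x(s))/s$ for small $s$. Hence $1=\langle\nabla F,x'\rangle\le C(\mu(s)+s^2)/s$, so $\mu(s)\ge s/(2C)$ for small $s$. $\square$

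*Proof of Theorem 4.* For a tensor $\mathcal T$ with slices $(\mathbf P,\mathbf Q)$ and $\mathbf P$ invertible, let $\mathbf Z$ be the trace-free part of $\mathbf P^{-1}\mathbf Q$. Put $p_k(\mathcal T)=\operatorname{Tr}\mathbf Z^k$ for $2\le k\le R$. Fix a closed ball $U$ around $(\mathbf I,\mathbf J)$ on which $\mathbf P$ is invertible, $|p_2|\le1$ and $\|\mathbf P\mathbf Z^{R-1}\|\ge1/2$.

Suppose $\Phi(x)\in U$. Its slices are $\mathbf A_1\mathbf D_1\mathbf A_2^T$ and $\mathbf A_1\mathbf D_2\mathbf A_2^T$ with $\mathbf D_i$ diagonal, and $\mathbf A_1,\mathbf A_2,\mathbf D_1$ are invertible. So $\mathbf Z=\mathbf A_2^{-T}\boldsymbol\Lambda\mathbf A_2^T$ with $\boldsymbol\Lambda$ real and diagonal, and $p_2=\|\boldsymbol\Lambda\|^2$. Since $\mathbf P\mathbf Z^{R-1}=\mathbf A_1\mathbf D_1\boldsymbol\Lambda^{R-1}\mathbf A_2^T$, we obtain
$$|p_k|\le p_2,\qquad \tfrac12\le p_2^{(R-1)/2}\|x\|^d.\tag{9}$$

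At $(\mathbf I,\mathbf J)$, the derivative of $p_k$ in the direction $(\mathbf 0,\mathbf E)$ is $k\operatorname{Tr}(\mathbf J^{k-1}\mathbf E)$. These functionals are linearly independent, so $\mathcal N=\{p_2=\dots=p_R=0\}$ is a manifold near $(\mathbf I,\mathbf J)$. On $\mathcal N$ the matrix $\mathbf Z$ is nilpotent, and hence a limit of real diagonalizable matrices. Thus $\mathcal N\subset\mathcal V$.

Consider the tensors
$$\mathcal X=\mathcal S-\sum_k\beta_k\nabla p_k(\mathcal S),\qquad \mathcal S\in\mathcal N,\qquad \beta_2\ge\sum_{k\ge3}|\beta_k|,$$
with $\mathcal S$ close to $(\mathbf I,\mathbf J)$ and $\beta$ small. By the inverse function theorem, they form a set with nonempty interior. For $\mathcal T=\Phi(x)\in U$, Taylor's theorem and (9) give
$$\begin{aligned}F(x)-\|\mathcal X-\mathcal S\|^2&=\|\mathcal T-\mathcal S\|^2+2\sum_k\beta_k\langle\nabla p_k(\mathcal S),\mathcal T-\mathcal S\rangle\\&\ge(1-O(\|\beta\|))\|\mathcal T-\mathcal S\|^2+2\sum_k\beta_kp_k(\mathcal T)\ \ge\ \tfrac12\|\mathcal T-\mathcal S\|^2 .\end{aligned}$$
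For $\mathcal T\notin U$ the same final bound holds, because then $\|\mathcal T-\mathcal S\|\ge4\|\mathcal X-\mathcal S\|$. Hence $F_*=\|\mathcal X-\mathcal S\|^2$.

For small $\eta$, the condition $F(x)-F_*<\eta$ therefore forces $\Phi(x)\in U$. On $U$ we have $p_2(\mathcal T)=O(\|\mathcal T-\mathcal S\|)$, so (9) gives $F(x)-F_*\ge c'\|x\|^{-4d/(R-1)}$. After decreasing $\eta$ if necessary, Lemma 2 gives
$$\|\nabla F(x)\|\ge c''\rho(x)^{-1-4d/(R-1)}\qquad\text{whenever }F(x)-F_*<\eta.\tag{10}$$

In the notation of Section 4, (3) shows that
$$f_k\exp\Big(2d\sigma-2\sum_{j<k}\omega_j\Big)-F_*$$
is a supermartingale. It dominates $f_k-F_*\ge0$ and starts at a value at most $\delta\eta$. So with probability at least $1-\delta$, every iterate satisfies $F-F_*<\eta$. Now combine (10) with $\bar\rho_T=o(\tau_T^{1/(2d)})$. $\square$

## 7. Recovering the $T^{-1/2}$ rate with a surrogate tensor

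The part of $F$ that couples the data to the factors has curvature of order $\|x\|^{d-2}$, far below the $\|x\|^{2d-2}$ used in (1). The following variant exploits this. It also keeps a surrogate $\mathcal Y$ for $\mathcal X$, and improves it whenever a proposed step exposes a large error. The number of improvements is bounded by the energy argument of Frieze & Kannan (1999). Karmarkar et al. (2025) use a related alternation between steps and model updates for matrix games.

Normalize so that $\rho_0=1$. Given $T$ and $\delta$, set
$$\eta=T^{-1/2},\qquad B=3T^{3/(2d)},\qquad\lambda=8d\,3^d\eta B^{d-2},\qquad\ell=3dT^3/\delta^2 .$$
Start with $x$ equal to the balanced version of $x_0$, and $\mathcal Y=\Phi(x_0)$. Write $\mathcal E=\mathcal X-\mathcal Y$. To *estimate* a product $\mathbf E_{(n)}\mathbf N^T$ means to compute $\mathbf E_{(n)}\mathbf S\mathbf S^T\mathbf N^T$ with a fresh sketch of effective size at least $\ell$ for $\mathbf N$. Each of the $T$ rounds has three steps.

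1. Form $\hat g=(\hat g_1,\dots,\hat g_d)$ by estimating the products $\mathbf E_{(n)}\mathbf M_n(x)^T$.
2. Starting from $x$, run gradient descent on
$$h(z)=\|\mathcal Y-\Phi(z)\|^2-2\langle\hat g,z-x\rangle+\lambda\|z-x\|^2$$
until $\|\nabla h(z)\|\le1/B$ or $\|z\|>B$. Use step size $1/(C_dB^{2d})$, with $C_d$ a sufficiently large constant.
3. Let $z^{(n)}$ take its first $n-1$ factors from $z$ and the others from $x$. For each $n$, take each nonzero matrix among $\mathbf M_n(z)-\mathbf M_n(x)$ and $\mathbf M_n(z^{(n)})-\mathbf M_n(x)$, scale it to a matrix $\mathbf N$ of norm one, and compute an estimate $\hat{\mathbf G}$ of $\mathbf G=\mathbf E_{(n)}\mathbf N^T$. If some $\|\hat{\mathbf G}\|>3\eta$, add one such $\hat{\mathbf G}\mathbf N$ to $\mathbf Y_{(n)}$ and keep $x$. Otherwise *accept*: replace $x$ by the balanced version of $z$.

**Theorem 5.** *For every $\mathcal X$, $R$ and $x_0$, with probability at least $1-\delta$, one of the accepted balanced iterates satisfies*
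$$F(x)\le(1+\delta)F_0,\qquad\|\nabla F(x)\|\le C\,T^{-3/(2d)},$$
*where $C$ depends only on $d$. Each round uses at most $3d$ sketched products with the data. On the same event, Step 2 takes $\mathrm{poly}(T)\,R^2\sum_nI_n$ operations, without accessing $\mathcal X$.*

The gain is in data access, and we make no claim that the total arithmetic is smaller than for (1). Without sketching, the theorem finds an $\epsilon$-critical point from $O(\epsilon^{-2d/3})$ gradient evaluations, which is $O(\epsilon^{-2})$ for $d=3$. The balancing matters, because after an exact unregularized block solve an unbalanced rescaling can make the gradient arbitrarily small.

*Proof.* Below, constants depend only on $d$. For each of the at most $3dT$ estimates with $\mathbf N\neq\mathbf 0$, divide its squared error by $\|\mathbf N\|^2$. Sum these ratios over the estimates made while $\|\mathcal E\|^2\le F_0$. By (2) and Markov's inequality, the sum is at most $\delta F_0/T^2$ with probability at least $1-\delta$. We work on this event.

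*Rejected rounds.* If $\|\mathcal E\|^2\le F_0$, then $\|\hat{\mathbf G}-\mathbf G\|\le\eta$ in Step 3. In a rejected round we thus have $\|\mathbf G\|\ge2\eta$, and
$$\|\mathbf E_{(n)}-\hat{\mathbf G}\mathbf N\|^2\le\|\mathcal E\|^2-\|\mathbf G\|^2+\|\hat{\mathbf G}-\mathbf G\|^2\le\|\mathcal E\|^2-3/T .$$
By induction $\|\mathcal E\|^2\le F_0\le1$ throughout, and at most $T/3$ rounds are rejected.

*The inner loop.* We prove by induction that $\|x\|\le B$ in every round. Assume this up to the current round. We have $\|\mathcal Y\|\le3$ and $\|\hat g\|=O(B^{d-1})$, so $h$ and its first two derivatives are bounded by $C_dB^{2d}$ on the ball of radius $2B$. Each descent step thus has length at most one and lowers $h$ by $\Omega(B^{-2d-2})$.

The loop therefore ends within $O(B^{4d+2})=O(T^7)$ steps, with $\|z\|\le2B$ and $h(z)\le h(x)$. The tensor $\mathcal Y$ is stored as a sum of $O(RT)$ rank-one terms, which gives the stated cost.

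*Accepted rounds.* Let $\phi=\langle\mathcal E,\Phi(\cdot)\rangle$, $\Delta=z-x$ and $e=\hat g-\nabla\phi(x)$. Up to an additive constant, $F=\|\mathcal Y-\Phi\|^2-2\phi$. Summing over the rounds so far,
$$\sum\frac{4\|e\|^2}{\lambda}\le\frac{4B^{2d-2}\delta F_0}{\lambda T^2}\le\delta F_0.\tag{11}$$

Each difference matrix in Step 3 has norm at most $\sqrt d\,(2B)^{d-2}\|\Delta\|$, and acceptance implies $\|\mathbf G\|\le4\eta$ for all of them. By multilinearity,
$$\phi(z)-\phi(x)-\langle\nabla\phi(x),\Delta\rangle=\sum_n\big\langle\mathbf E_{(n)}(\mathbf M_n(z^{(n)})-\mathbf M_n(x))^T,\Delta_n\big\rangle .$$
Since $4\eta d(2B)^{d-2}\le\lambda/8$, it follows that
$$|\phi(z)-\phi(x)-\langle\nabla\phi(x),\Delta\rangle|\le\tfrac\lambda8\|\Delta\|^2,\qquad\|\nabla\phi(z)-\nabla\phi(x)\|\le\tfrac\lambda8\|\Delta\|.\tag{12}$$
Together with $h(z)\le h(x)$, this gives
$$F(z)-F(x)\le-\tfrac34\lambda\|\Delta\|^2+2\langle e,\Delta\rangle\le-\tfrac12\lambda\|\Delta\|^2+4\|e\|^2/\lambda .$$

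Sum over the accepted rounds and use (11). We obtain $F(z)\le(1+\delta)F_0$ and $\sum\lambda\|\Delta\|^2\le4$. Since $T/\lambda=B^2/(8d\,9^d)$,
$$\|z\|\le1+\sum\|\Delta\|\le1+\sqrt{4T/\lambda}\le B.$$
This completes the induction. It also shows that in every accepted round the inner loop ended with $\|\nabla h(z)\|\le1/B$.

*The gradient.* Among the at least $2T/3$ accepted rounds, one has $\lambda\|\Delta\|^2+\|e\|^2/\lambda\le8/T$. In that round, $\lambda\|\Delta\|$ and $\|e\|$ are at most $\sqrt{8\lambda/T}=O(1/B)$. Also $\|\Delta\|\le B/T\le9/B$, because $d\ge3$. By (12),
$$\nabla F(z)=\nabla h(z)-2\lambda\Delta+2e-2(\nabla\phi(z)-\nabla\phi(x))$$
has norm $O(1/B)$.

It remains to balance $z$. Let $\alpha_r$ be the common norm of the columns of the $r$th term of $x$, and let $\gamma_r$ be the norm of that term's part of $\Delta$.

- If $\alpha_r>2\gamma_r$, balancing rescales these columns of $z$ by factors in $[1/3,3]$. Their gradients grow by a factor of at most $3$.
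- Otherwise the balanced columns have norm at most $3\gamma_r$, and each has gradient norm at most $2\sqrt{F(z)}\,(3\gamma_r)^{d-1}$.

The terms of the second kind contribute $O(\|\Delta\|^{d-1})=O(1/B)$ in total. So the balanced iterate has gradient norm $O(1/B)=O(T^{-3/(2d)})$. $\square$

## References

Aggour, K. S., Gittens, A., and Yener, B. Adaptive sketching for fast and convergent canonical polyadic decomposition, with supplementary material. *ICML*, PMLR 119, 2020.

Bharadwaj, V., Malik, O. A., Murray, R., Grigori, L., Buluç, A., and Demmel, J. Fast exact leverage score sampling from Khatri–Rao products with applications to tensor decomposition. arXiv:2301.12584, 2023.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Cao, Y., Das, S., Oeding, L., and van Wyk, H.-W. Analysis of the stochastic alternating least squares method for the decomposition of random tensors. arXiv:2004.12530, 2020.

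D'Acunto, D. and Grandjean, V. On gradient at infinity of semialgebraic functions. *Ann. Polon. Math.*, 87, 2005.

Davis, D. and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29(1), 2019.

de Silva, V. and Lim, L.-H. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.*, 30(3), 2008.

Drineas, P., Kannan, R., and Mahoney, M. W. Fast Monte Carlo algorithms for matrices I. *SIAM J. Comput.*, 36(1), 2006.

Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 19(2), 1999.

Fu, X., Ibrahim, S., Wai, H.-T., Gao, C., and Huang, K. Block-randomized stochastic proximal gradient for low-rank tensor factorization. *IEEE Trans. Signal Process.*, 68, 2020.

Karmarkar, I., O'Carroll, L., and Sidford, A. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.

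Kurdyka, K., Orro, P., and Simon, S. Semialgebraic Sard theorem for generalized critical values. *J. Differential Geom.*, 56, 2000.

Larsen, B. W. and Kolda, T. G. Practical leverage-based sampling for low-rank tensor decomposition. *SIAM J. Matrix Anal. Appl.*, 43(3), 2022.

Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press, 1971.

Stegeman, A. Degeneracy in Candecomp/Parafac explained for $p\times p\times2$ arrays of rank $p+1$ or higher. *Psychometrika*, 71, 2006.

van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

Woodruff, D. P. *Sketching as a Tool for Numerical Linear Algebra*. Now, 2014.

Zhang, J. Stochastic Bregman proximal gradient method revisited: kernel conditioning and painless variance reduction. arXiv:2401.03155, 2024.
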